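# Controllability for semi-discrete semilinear stochastic parabolic operators with a perforated diffusion control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [9], $\phi$-null controllability of semi-discrete semilinear stochastic parabolic equations was obtained with a localized drift control and a diffusion control at every node of the mesh. We ask where the second control can be switched off. Suppose that it acts on a fraction $\theta$ of each cell, for some partition of the mesh into cells of small diameter $\ell$. For Lipschitz diffusivities $\gamma_i\ge\gamma_*>0$ and globally Lipschitz nonlinearities, we reach the terminal error $e^{-\kappa/\ell^2}$ with uniformly bounded controls, provided that the Lipschitz constant $K$ of the noise with respect to the gradient satisfies $K^2<2\theta\gamma_*$. The order is optimal: for the heat equation with noise $K|\nabla_hy|$, $K>0$, one uncontrolled cube of side $\ell\ge3h$ forces an error of at least $ce^{-C/\ell^2}$. If the noise does not depend on the gradient, a fixed open set containing an arbitrarily small proportion of the nodes suffices for $\phi$-null controllability. Some bound on $K$ is necessary: for large $K$, a block of $2^{n+1}$ uncontrolled nodes in dimension $n$ can force growth like $e^{c/h^2}$.

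## 1. Introduction

A finite-difference approximation of a null-controllable heat equation need not be null-controllable, as Kavian's example shows (see [17]). One therefore looks for controls, bounded uniformly in the mesh size $h$, that reduce the squared norm of the state by a factor $\phi(h)\to0$. This property is called $\phi$-null controllability. It holds with $\phi(h)=Ce^{-\kappa/h^2}$ for linear autonomous equations [1], and with $\phi(h)=Ce^{-\kappa/h}$ for semilinear ones [2].

For stochastic equations, the rate $e^{-\kappa/h}$ was obtained in dimension one in [16, 14], and for linear equations in any dimension in [8]. Lecaros, Pérez and Prado [9] extended it to nonlinearities that depend on the state and on its discrete gradient. Lü and Wang [12] have since proved exact null controllability, uniformly in $h$, for linear equations in dimension one. Like the continuous results [13, 4, 15], these theorems use a second control, which acts in the diffusion term on the whole domain. In the continuous setting that control can be dropped for special noises, such as space-independent [10] or analytic [11] multipliers, or noises with restricted interactions between Fourier modes [5]. Huang and Liu [6] showed that it cannot be dropped in general.

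On a mesh there is an intermediate question, which we have not found in the literature: *at which nodes can the diffusion control be switched off, and what does this cost in terms of $\phi$?* The question is particularly natural for the class of [9]. There the noise may depend on the gradient with an arbitrary Lipschitz constant, and no stochastic parabolicity condition appears, because the control cancels the noise node by node.

We show that once this control has holes, the attainable error is governed by the size $\ell$ of the holes and no longer by $h$. Under a parabolicity condition weighted by the density of the controlled nodes, the error $e^{-\kappa/\ell^2}$ is attainable. For gradient-dependent noise this order cannot be improved, and without a bound on the gradient dependence a hole of a few nodes can destroy controllability.

### 1.1. Notation and assumptions

Let $B$ be a standard real Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Fix $n\ge1$, $T>0$, $G=(0,1)^n$ and a nonempty open set $G_0\subset G$. For $h=1/(N+1)$, put $\mathcal M=G\cap h\mathbb Z^n$ and $\mathcal M_0=G_0\cap\mathcal M$. Functions on $\mathcal M$ are extended by zero. We set
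$$A_iv=\frac{v(\cdot+\frac h2e_i)+v(\cdot-\frac h2e_i)}2,\qquad D_iv=\frac{v(\cdot+\frac h2e_i)-v(\cdot-\frac h2e_i)}h,$$
$$\nabla_i=A_iD_i,\qquad\nabla_h=(\nabla_1,\dots,\nabla_n),\qquad\mathcal Lv=-\sum_iD_i(\gamma_iD_iv).$$
On each primal or shifted mesh, $\langle v,w\rangle=h^n\sum vw$, with norm $\|\cdot\|$. We write $\|Dv\|^2=\sum_i\|D_iv\|^2$, so that $\|\nabla_hv\|\le\|Dv\|$. For progressively measurable processes on the time interval under consideration, $(v,w)_{\mathbb F}=\mathbb E\int\langle v,w\rangle\,dt$. The associated norm is $\|\cdot\|_{\mathbb F}$ and the associated space is $L^2_{\mathbb F}$.

Given $\mathcal M_1\subset\mathcal M$, we consider
$$\begin{cases}dy+\mathcal Ly\,dt=\big(F_1(y,\nabla_hy)+\mathbf 1_{\mathcal M_0}u\big)dt+\big(F_2(y,\nabla_hy)+\mathbf 1_{\mathcal M_1}U\big)dB&\text{in }(0,T)\times\mathcal M,\\ y(0)=y_0,\end{cases}\tag{1.1}$$
with $u,U\in L^2_{\mathbb F}$ and $y_0$ square integrable and $\mathcal F_0$-measurable. The system of [9] is the case $\mathcal M_1=\mathcal M$. Our hypotheses are those of [9], except that we distinguish the two Lipschitz constants of $F_2$.

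* **(A1)** Each $\gamma_i$ is Lipschitz on $\overline G$, and $\gamma_i\ge\gamma_*>0$.
* **(A2)** The functions $F_i=F_i(\omega,t,x,s,\xi)$ are progressively measurable, vanish at $(s,\xi)=(0,0)$, and satisfy
$$|F_1(s,\xi)-F_1(s',\xi')|\le L|s-s'|+L|\xi-\xi'|,$$
$$|F_2(s,\xi)-F_2(s',\xi')|\le L|s-s'|+K|\xi-\xi'|.$$

Let $0<\theta\le1$ and $\ell\ge h$. We call $\mathcal M_1$ **$(\theta,\ell)$-thick** if $\mathcal M$ can be partitioned into sets $\mathcal C$, called cells, such that
$$\operatorname{diam}\mathcal C\le\ell,\qquad\#(\mathcal C\cap\mathcal M_1)\ge\theta\,\#\mathcal C.$$
The shape of the cells and the position of the controlled nodes inside them are arbitrary.

### 1.2. Main results

**Theorem 1.1.** *Assume (A1) and (A2), and let $0<\theta\le1$ satisfy*
$$K^2<2\theta\gamma_*.\tag{1.2}$$
*There are $\ell_0,\kappa,C>0$, depending only on $n,G_0,T,\gamma,L,K,\theta$, with the following property. If $h\le\ell\le\ell_0$ and $\mathcal M_1$ is $(\theta,\ell)$-thick, then for every $y_0$ there are controls such that the solution of (1.1) satisfies*
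$$\mathbb E\|y(T)\|^2\le\phi\,\mathbb E\|y_0\|^2,\qquad\|u\|_{\mathbb F}^2+\|U\|_{\mathbb F}^2\le C\,\mathbb E\|y_0\|^2,\tag{1.3}$$
*with $\phi=e^{-\kappa/\ell^2}$.*

If the noise does not depend on the gradient, the diffusion control can be confined to a small region that is independent of the mesh. The drift $F_1$ may still depend on the gradient.

**Theorem 1.2.** *For every $\varepsilon>0$ there is an open set $G_1\subset G$, with $|G_1|\le\varepsilon$ and $\#(G_1\cap\mathcal M)\le\varepsilon\,\#\mathcal M$ for all $h$, such that the following holds. Assume (A1) and (A2) with $K=0$, and take $\mathcal M_1=G_1\cap\mathcal M$. Then there are $h_0,\kappa,C>0$ such that, for $h\le h_0$ and every $y_0$, (1.3) can be achieved with*
$$\phi=\exp\big(-\kappa h^{-2}|\log h|^{-8}\big).$$

The next result shows that the order $\ell^{-2}$ is optimal and that a bound on $K$ is needed. It places no restriction on the size of the controls.

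**Theorem 1.3.** *Let $\gamma_i\equiv1$ and $F_1=0$.*

*(i) Let $F_2=K|\nabla_hy|$ with $K>0$. Let $H\subset G$ be an open axis-parallel cube of side $\ell\ge3h$ containing no node of $\mathcal M_0\cup\mathcal M_1$. Then, for $y_0=\mathbf 1_H$ and all controls,*
$$\mathbb E\|y(T)\|^2\ge c\,e^{-CT/\ell^2}\|y_0\|^2,$$
*where $c,C>0$ depend only on $n$ and $K$.*

*(ii) Suppose that $\mathcal M\setminus(\mathcal M_0\cup\mathcal M_1)$ contains a block of $4\times2\times\dots\times2$ adjacent nodes with centre $x^*$. Let $F_2=K\operatorname{sign}(x_1-x_1^*)|\nabla_hy|$ with $K^2>8\sqrt n$. Then there is $y_0\ne0$ such that, for all controls,*
$$\mathbb E\|y(T)\|^2\ge\exp\Big(\frac{(K^2-8\sqrt n)T}{4h^2}\Big)\|y_0\|^2.$$

**Remark 1.4.** Consider the equation of Theorem 1.3(i) with $0<K^2<2$ and a single hole: $\mathcal M_1=\mathcal M\setminus H$, where $H\subset G\setminus G_0$ has side $\ell(h)\ge3h$. For any $\theta<1$ and small $\ell$, this set is $(\theta,C_\theta\ell)$-thick. Indeed, take the nodes of a large dilate of $H$ as one cell, and singletons as the others. Theorems 1.1 and 1.3 then give two equivalences:

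* the system is $\phi$-null controllable for some $\phi(h)\to0$ if and only if $\ell(h)\to0$;
* it is so at the rate $Ce^{-\kappa/h}$ of [9], for some $C,\kappa>0$, if and only if $\ell(h)=O(\sqrt h)$.

**Remark 1.5.** If $\mathcal M_1=\mathcal M$, then $F_2$ can be absorbed into $U$ as in [9], so (1.2) is not needed. With $\theta=1$ and $\ell=h$, Theorem 1.1 improves the rate of [9] to $e^{-\kappa/h^2}$.

The idea behind Theorem 1.1 is to use $U$ to cancel only the *mean* of the noise on each cell. The remaining noise has high frequency and is dissipated by the equation. For $W$ supported in $\mathcal M\setminus\mathcal M_1$, define
$$\mathcal EW=W\ \text{ on }\mathcal M\setminus\mathcal M_1,\qquad\mathcal EW=-\frac1{\#(\mathcal C\cap\mathcal M_1)}\sum_{\mathcal C}W\ \text{ on }\mathcal C\cap\mathcal M_1.$$
Then $\mathcal EW$ has zero sum on each cell, and the Cauchy–Schwarz inequality gives
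$$\|\mathcal EW\|^2\le\theta^{-1}\|W\|^2.\tag{1.4}$$

We next introduce the weights. Let $\mathbb T=(\mathbb R/2\mathbb Z)^n$ and $\mathbb T_h=(h\mathbb Z/2\mathbb Z)^n$. The reflections $\sigma\in\{\pm1\}^n$ act coordinatewise on both, and we extend each $\gamma_i$ to $\mathbb T$ so that it is invariant under them. Fix an open ball $G_0'\Subset G_0$ and a smooth $\psi\ge0$ on $\mathbb T$ whose critical points all lie in $G_0'$. As in [3], it is obtained by moving the critical points of a Morse function with a diffeomorphism. Put
$$\varphi=e^{\lambda\psi},\qquad\bar\varphi(x)=\max_\sigma\varphi(\sigma x),$$
$$P=e^{\tau\varphi}\mathcal Le^{-\tau\varphi}\ \text{ on }\mathbb T_h,\qquad\bar P=e^{-\tau\bar\varphi}\mathcal Le^{\tau\bar\varphi}\ \text{ on }\mathcal M.$$
On an interval $[t_0,t_1]$, define $g$ by $g(t_0)=0$ and
$$g'(t)=\max\{\mu_1\tau^2-\tfrac12\tau^3(t-t_0),\,-\tau^2\}.$$
The constants $\lambda,\mu_1\ge1$ are fixed in Appendix A. Integration gives
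$$g(t)\le(\mu_1+1)^2\tau-\tau^2(t-t_0).\tag{1.5}$$
The substitution $y=e^{\tau\bar\varphi+g}w$ leads to the linear system
$$dw+(\bar P+g')w\,dt=(f+\mathbf 1_{\mathcal M_0}u)\,dt+(\mathcal EW+V)\,dB,\qquad w(t_0)=w_0.\tag{1.6}$$
In the next two theorems the constants depend only on $n,G_0,\gamma$. In particular they do not depend on $[t_0,t_1]$.

**Theorem 1.6.** *Assume (A1). There are $\tau_0\ge1$ and $\varepsilon_1,C>0$ such that the following holds if $\mathcal M_1$ is $(\theta,\ell)$-thick and $\tau_0\le\tau\le\varepsilon_1/\ell$. Let $w_0$ be square integrable and $\mathcal F_{t_0}$-measurable, and let $f,W\in L^2_{\mathbb F}$, with $W$ supported in $\mathcal M\setminus\mathcal M_1$. There are $u,V\in L^2_{\mathbb F}$, depending linearly on $(w_0,f,W)$, such that the solution of (1.6) satisfies*
$$\tau\|w\|_{\mathbb F}+\tau^{-1/2}\|u\|_{\mathbb F}+\|V\|_{\mathbb F}\le C\mathcal N,\tag{1.7}$$
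$$\big(\mathbb E\|w(t_1)\|^2+2\gamma_*\|Dw\|_{\mathbb F}^2\big)^{1/2}\le\theta^{-1/2}\|W\|_{\mathbb F}+C\mathcal N,\tag{1.8}$$
*where*
$$\mathcal N=(\mathbb E\|w_0\|^2)^{1/2}+\tau^{-1/2}\|f\|_{\mathbb F}+\big(\tau^{-1/2}+(\tau\ell)^{1/2}\big)\theta^{-1/2}\|W\|_{\mathbb F}.$$

The process $V$ acts at all nodes. It is small compared with $W$, however, so a fixed-point argument can remove it from the holes.

Theorem 1.6 rests on the following Carleman estimate. It is a variant of those in [2, 8, 13], with a weight that allows decay at the rate $\tau^2$.

**Theorem 1.7.** *Assume (A1). There are $\tau_0\ge1$ and $\varepsilon_0,C>0$ such that, for $\tau_0\le\tau\le\varepsilon_0/h$ and $\rho\in L^2_{\mathbb F}$, the solution $(v,Z)$ of the backward equation*
$$dv=\big((P+g')v-\rho\big)dt+Z\,dB\ \text{ in }(t_0,t_1)\times\mathbb T_h,\qquad v(t_1)=0,\tag{1.9}$$
*satisfies*
$$\tau^2\mathbb E\|v(t_0)\|^2+\tau^3\|v\|_{\mathbb F}^2\le C\big(\|\rho\|_{\mathbb F}^2+\tau^3\|\mathbf 1_{\mathcal M_0}v\|_{\mathbb F}^2+\tau^2\|Z\|_{\mathbb F}^2\big).$$

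**Remark 1.8.** Several tools come from earlier work. The contraction argument in weighted spaces, with an initial layer in the time weight, follows [4, 15, 9]. The time iteration is that of Lebeau and Robbiano [7]. Prescribing the low frequencies of a localized control and leaving the rest to dissipation is done for the drift in [5]. The proof of Theorem 1.3(i) shares with [6] the idea of combining a nonnegative noise coefficient with off-diagonal heat kernel bounds.

### 1.3. Organization of the paper

Section 2 treats the linear system. Section 3 contains the fixed-point argument and the proofs of Theorems 1.1 and 1.2. The lower bounds are proved in Section 4, and Section 5 lists the questions that remain open. Appendix A proves the Carleman estimate.

## 2. The linear system with sources (proof of Theorem 1.6)

We take $\varepsilon_1\le\min\{\varepsilon_0,1\}$. We use the decomposition (A.1) of $P$, whose coefficients are bounded in $W^{1,\infty}$. The same formula with $-\bar\varphi$ in place of $\varphi$ applies to $\bar P$, and $\bar\varphi$ is Lipschitz. Hence
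$$\langle P^*v,v\rangle\ge\gamma_*\|Dv\|^2-C\tau^2\|v\|^2,\qquad\langle\bar Pw,w\rangle\ge\gamma_*\|Dw\|^2-C\tau^2\|w\|^2.\tag{2.1}$$

### 2.1. Duality on the torus

Given $\tilde w_0$ and $\tilde f$ on $\mathbb T_h$, we construct $\tilde u$ and $\tilde V$, linear in the data, such that the solution of
$$d\tilde w+(P^*+g')\tilde w\,dt=(\tilde f+\mathbf 1_{\mathcal M_0}\tilde u)\,dt+\tilde V\,dB,\qquad\tilde w(t_0)=\tilde w_0,\tag{2.2}$$
satisfies
$$\tau\|\tilde w\|_{\mathbb F}+\tau^{-1/2}\|\tilde u\|_{\mathbb F}+\|\tilde V\|_{\mathbb F}\le C\big((\mathbb E\|\tilde w_0\|^2)^{1/2}+\tau^{-1/2}\|\tilde f\|_{\mathbb F}\big).\tag{2.3}$$

Equip $L^2_{\mathbb F}$ with the equivalent Hilbert norm whose square at $\rho$ is
$$\|\rho\|_{\mathbb F}^2+\tau^3\|\mathbf 1_{\mathcal M_0}v\|_{\mathbb F}^2+\tau^2\|Z\|_{\mathbb F}^2,$$
where $(v,Z)$ solves (1.9). By Theorem 1.7, the functional $\rho\mapsto\mathbb E\langle\tilde w_0,v(t_0)\rangle+(\tilde f,v)_{\mathbb F}$ has norm at most
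$$C\big(\tau^{-1}(\mathbb E\|\tilde w_0\|^2)^{1/2}+\tau^{-3/2}\|\tilde f\|_{\mathbb F}\big).$$
Let $\hat\rho$ be its Riesz representative, with associated solution $(\hat v,\hat Z)$. Put $\tilde u=-\tau^3\mathbf 1_{\mathcal M_0}\hat v$ and $\tilde V=-\tau^2\hat Z$. For every $\rho$, Itô's formula for $\langle\tilde w,v\rangle$ gives
$$(\tilde w,\rho)_{\mathbb F}=\mathbb E\langle\tilde w_0,v(t_0)\rangle+(\tilde f+\tilde u,v)_{\mathbb F}+(\tilde V,Z)_{\mathbb F}=(\hat\rho,\rho)_{\mathbb F}.$$
Thus $\tilde w=\hat\rho$, and the bound on the norm of $\hat\rho$ is (2.3).

### 2.2. Passing between the cube and the torus

Write $\operatorname{sgn}\sigma=\sigma_1\cdots\sigma_n$. For $v$ on $\mathbb T_h$, define
$$\mathcal Rv(x)=\sum_\sigma\operatorname{sgn}\sigma\;e^{\tau(\varphi(\sigma x)-\bar\varphi(x))}\,v(\sigma x),\qquad x\in\mathcal M.$$
Then $\|\mathcal R\|\le2^{n/2}$, and $\mathcal R$ preserves the property of being supported in $\mathcal M_0$. Antisymmetrization commutes with $\mathcal L$ and produces functions that vanish on $\partial G$. Therefore
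$$\mathcal RP^*=\bar P\mathcal R.\tag{2.4}$$

For each cell $\mathcal C$, choose $\sigma_{\mathcal C}$ such that $\varphi(\sigma_{\mathcal C}x)=\bar\varphi(x)$ at one point $x$ of $\mathcal C$. For $w$ on $\mathcal M$, put
$$\mathcal Jw(\sigma_{\mathcal C}x)=\operatorname{sgn}\sigma_{\mathcal C}\;e^{\tau(\bar\varphi(x)-\varphi(\sigma_{\mathcal C}x))}\,w(x),\qquad x\in\mathcal C,\tag{2.5}$$
and $\mathcal Jw=0$ at the other nodes of $\mathbb T_h$. Then $\mathcal{RJ}=I$. The exponential in (2.5) equals $1+O(\tau\ell)$, so $\|\mathcal J\|\le C$.

### 2.3. The high frequencies of the noise

Let $\nu=(\tau/\ell)^{1/2}$, so that
$$\tau/\nu=\nu\ell=(\tau\ell)^{1/2}\le1,\qquad\nu h\le1.$$
Fix a real even Schwartz function $k$ whose Fourier transform equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. For periodic mesh functions, set
$$\Pi v(x)=h^n\sum_{x'\in x+h\mathbb Z^n}\nu^nk(\nu(x-x'))\,v(x').$$
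The operator $\Pi$ commutes with $A_i$ and $D_i$. By Poisson summation, it multiplies the mode $e^{i\xi\cdot x}$, $\xi\in\pi\mathbb Z^n\cap(-\pi/h,\pi/h]^n$, by $\hat k(\xi/\nu)$. Let $\Pi_0$ be the orthogonal projection onto the modes with $|\xi|\le\nu$. Then
$$(I-\Pi)\Pi_0=0,\qquad\|Dv\|^2+\nu^2\|\Pi_0v\|^2\ge4\pi^{-2}\nu^2\|v\|^2.\tag{2.6}$$

We need two further bounds. Both follow from Schur's test, applied to kernels dominated by a multiple of $\nu^n(1+\nu|x-x'|)^{-n-1}$.

First, for Lipschitz $a$ the commutator $[a,\Pi]$ has kernel $(a(x)-a(x'))\nu^nk(\nu(x-x'))$. Hence
$$\nu\|[a,\Pi]v\|+\|D_i[a,\Pi]v\|\le C\operatorname{Lip}(a)\|v\|.$$
Applying this to each term of (A.1), and using $\tau\le\nu$, we get
$$\|[P^*,\Pi]v\|\le C(\|Dv\|+\tau\|v\|).\tag{2.7}$$

Second, $\mathcal{JE}W$ differs by $O(\tau\ell)\|\mathcal EW\|$ in norm from a function with zero sum on each set $\sigma_{\mathcal C}\mathcal C$ and vanishing elsewhere. When $\Pi$ is applied to such a function, we may subtract from the kernel, on each of these sets, its value at one point $x'$ of the set. This gains a factor $\nu\ell$, so
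$$\|\Pi\mathcal{JE}W\|\le C\nu\ell\,\|\mathcal EW\|.\tag{2.8}$$

Now let $\eta$ solve the damped equation
$$d\eta+(P^*+g'+\gamma_*\nu^2\Pi_0)\eta\,dt=\mathcal{JE}W\,dB,\qquad\eta(t_0)=0.$$
If $\varepsilon_1$ is small, (2.1) and (2.6) show that the quadratic form of the operator in parentheses is at least $c(\|D\eta\|^2+\nu^2\|\eta\|^2)$. Itô's formula and (1.4) yield
$$\|D\eta\|_{\mathbb F}+\nu\|\eta\|_{\mathbb F}\le C\theta^{-1/2}\|W\|_{\mathbb F}.\tag{2.9}$$
By (2.6), the damping disappears from the equation for $\eta_1=(I-\Pi)\eta$:
$$d\eta_1+(P^*+g')\eta_1\,dt=-[P^*,\Pi]\eta\,dt+(I-\Pi)\mathcal{JE}W\,dB.$$

### 2.4. Conclusion of the proof

Apply Section 2.1 with $\tilde w_0=\mathcal Jw_0$ and $\tilde f=\mathcal Jf+[P^*,\Pi]\eta$, and set
$$w=\mathcal R(\tilde w+\eta_1),\qquad u=\mathcal R\tilde u,\qquad V=\mathcal R(\tilde V-\Pi\mathcal{JE}W).$$
By (2.4) and $\mathcal{RJ}=I$, this triple solves (1.6). Estimate (1.7) follows from (1.4), (2.3) and (2.7)–(2.9).

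Finally, Itô's formula on $\mathcal M$ and (2.1) give
$$\mathbb E\|w(t_1)\|^2+2\gamma_*\|Dw\|_{\mathbb F}^2\le\|\mathcal EW+V\|_{\mathbb F}^2+\mathbb E\|w_0\|^2+C\tau^2\|w\|_{\mathbb F}^2+2\|w\|_{\mathbb F}\big(\|f\|_{\mathbb F}+\|u\|_{\mathbb F}\big).$$
By (1.4) and (1.7), the first term on the right is at most $(\theta^{-1/2}\|W\|_{\mathbb F}+C\mathcal N)^2$. The other terms are at most $C\mathcal N^2$. This proves (1.8). ∎

## 3. Controllability of the semilinear system (Theorems 1.1 and 1.2)

### 3.1. Fixed-point argument

**Lemma 3.1.** *Assume (A1) and (A2), and let $0\le q<1$. There are $\beta\in(0,1)$ and $C_1\ge1$, depending only on $n,G_0,\gamma,L,q$, with the following property. Suppose that $\mathcal M_1$ is $(\theta,\ell)$-thick, that $K^2\le2q^2\theta\gamma_*$, and that*
$$(\beta^2\theta)^{-2}\le\tau\le\beta^2\theta/\ell.\tag{3.1}$$
*Then, on any interval $[t_0,t_1]\subset[0,T]$ and for any square integrable $\mathcal F_{t_0}$-measurable state $y(t_0)$, there are controls for the equation in (1.1) such that*
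$$\|u\|_{\mathbb F}^2+\|U\|_{\mathbb F}^2\le e^{C_1\tau}\,\mathbb E\|y(t_0)\|^2,\qquad\mathbb E\|y(t_1)\|^2\le e^{C_1\tau-2\tau^2(t_1-t_0)}\,\mathbb E\|y(t_0)\|^2.\tag{3.2}$$

*Proof.* For small $\beta$, (3.1) implies the hypothesis of Theorem 1.6. Put
$$r=e^{\tau\bar\varphi+g},\qquad w_0=r(t_0)^{-1}y(t_0),\qquad\hat F_i(w)=r^{-1}F_i(rw,\nabla_h(rw)).$$
The values of $r$ at neighbouring nodes have ratio $1+O(\tau h)$, so $\|r^{-1}\nabla_h(rw)\|\le\|Dw\|+C\tau\|w\|$. Writing $\bar w=w-w'$, we obtain
$$\|\hat F_1(w)-\hat F_1(w')\|\le L\|D\bar w\|+C\tau\|\bar w\|,\qquad\|\hat F_2(w)-\hat F_2(w')\|\le K\|D\bar w\|+C\tau\|\bar w\|.\tag{3.3}$$

Given $(f,W)$, let $(w,u,V)$ be provided by Theorem 1.6, and define
$$\mathcal G(f,W)=\Big(\hat F_1(w),\ \mathbf 1_{\mathcal M\setminus\mathcal M_1}\big(\hat F_2(w)-V\big)\Big).$$
We use the norm $\tau^{-1/4}\|f\|_{\mathbb F}+\|W\|_{\mathbb F}$. Take two pairs at distance $X$. Condition (3.1) says that $\tau^{-1/4}\theta^{-1/2}\le\beta$ and $(\tau\ell/\theta)^{1/2}\le\beta$. By linearity, (1.7) and (1.8) therefore hold for the differences, with $\mathcal N\le2\beta X$. By (3.3), the two images are at distance at most
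$$C\tau^{-1/4}\theta^{-1/2}X+\frac K{\sqrt{2\theta\gamma_*}}X+C\beta X\le(q+C\beta)X.$$
Fix $\beta$ so that $q+C\beta\le(1+q)/2$. Then $\mathcal G$ is a contraction. With $a=(\mathbb E\|w_0\|^2)^{1/2}$, the norm of $\mathcal G(0,0)$ is at most $Ca$, and hence so is the norm of the fixed point.

At the fixed point, $f=\hat F_1(w)$, and the process
$$\hat U=\mathcal EW+V-\hat F_2(w)$$
vanishes outside $\mathcal M_1$. Thus $y=rw$ solves the equation in (1.1) with the controls $ru$ and $r\hat U$. Since $\theta^{-1}\le\tau$, estimates (1.4), (1.7), (1.8) and (3.3) give
$$\|u\|_{\mathbb F}^2+\|\hat U\|_{\mathbb F}^2+\mathbb E\|w(t_1)\|^2\le C\tau a^2.$$
Together with (1.5), this proves (3.2). ∎

### 3.2. Time iteration

Suppose that (3.2) is available for every $\tau\in[\tau_*,\tau^*]$, where $\tau_*\le\tau^*$ and $\tau_*T\ge8C_1$. Let $s_j=2^j\tau_*$, and let $J$ be the largest index with $s_J\le\tau^*$.

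For $j=0,\dots,J$, apply (3.2) with $\tau=s_j$ on consecutive intervals of length $2^{-j-2}T$. Step $j$ multiplies $\mathbb E\|y\|^2$ by at most $e^{-3C_1s_j}$. On the remaining interval, whose length exceeds $T/2$, apply (3.2) once more with $\tau=s_J$.

The step that follows step $j$ has parameter at most $2s_j$, so it costs at most $e^{-C_1s_j}\mathbb E\|y_0\|^2$. Hence (1.3) holds with
$$\phi=e^{-T(\tau^*)^2/4},\qquad C=e^{C_1\tau_*}+\sum_{j\ge0}e^{-C_12^j\tau_*}.\tag{3.4}$$

*Proof of Theorem 1.1.* Take
$$q=K/\sqrt{2\theta\gamma_*},\qquad\tau_*=\max\{(\beta^2\theta)^{-2},8C_1/T\},\qquad\tau^*=\beta^2\theta/\ell,$$
and $\ell_0=\beta^2\theta/\tau_*$. The result follows from Lemma 3.1 and (3.4). ∎

*Proof of Theorem 1.2.* Choose $k_0\ge2$ with $2\sum_{k\ge k_0}k^{-2}\le\varepsilon$, and set
$$O_k=\bigcup_{j=0}^{2^k-1}\big(j2^{-k},(j+k^{-2})2^{-k}\big),\qquad G_1=\Big\{x\in G:\ x_1\in\bigcup_{k\ge k_0}O_k\Big\}.$$
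Clearly $|G_1|\le\varepsilon$.

We have $ih\in O_k$ exactly when the residue of $2^ki$ modulo $N+1$ lies in $(0,(N+1)/k^2)$. As $i$ runs through $0,\dots,N$, these residues run $d$ times through the multiples of $d=\gcd(2^k,N+1)$. So at most $(N+1)/k^2\le2N/k^2$ values of $i$ qualify. This gives $\#(G_1\cap\mathcal M)\le\varepsilon\,\#\mathcal M$.

Let $k\ge k_0$ satisfy $k^22^k\le1/(2h)$. Take as cells the sets of nodes that lie on one line parallel to $e_1$ and have $x_1\in[j2^{-k},(j+1)2^{-k})$. Each cell has at most $2^{1-k}/h$ nodes, and at least $k^{-2}2^{-k}/(2h)$ of them lie in $G_1$. So $\mathcal M_1$ is $(1/(4k^2),2^{-k})$-thick. Lemma 3.1 with $q=0$ gives (3.2) for
$$16\beta^{-4}k^4\le\tau\le\beta^22^k/(4k^2).$$
For large $k$, consecutive intervals of this form overlap. The largest admissible $k$ satisfies $k\le C|\log h|$ and $2^k\ge c/(hk^2)$. For small $h$, (3.2) therefore holds on $[\tau_*,\,ch^{-1}|\log h|^{-4}]$, with $\tau_*\ge8C_1/T$ independent of $h$. We conclude by (3.4). ∎

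## 4. Lower bounds (proof of Theorem 1.3)

Let $\mathbf A=A_1\cdots A_n$ be the average over the $2^n$ vertices of an elementary cube of the mesh. It commutes with $\Delta_h=\sum_iD_i^2$. Since $D_i\mathbf Ay=(\prod_{k\ne i}A_k)\nabla_iy$, we have
$$A_i|D_i\mathbf Ay|\le\mathbf A|\nabla_iy|,\qquad|\Delta_h\mathbf Ay|\le\frac2h\sum_iA_i|D_i\mathbf Ay|\le\frac{2\sqrt n}h\,\mathbf A|\nabla_hy|.\tag{4.1}$$
Thus the centred gradient of $y$ controls the one-sided differences of $\mathbf Ay$.

### 4.1. Proof of (ii)

Put $x^\pm=x^*\pm he_1$ and
$$X=\mathbf Ay(x^+)-\mathbf Ay(x^-),\qquad Y=\mathbf A|\nabla_hy|(x^+)+\mathbf A|\nabla_hy|(x^-).$$
The controls do not appear in the equation for $X$, and its diffusion coefficient is $KY$. By (4.1), its drift is bounded by $2\sqrt n\,Y/h$, and $|X|\le2hY$. Hence
$$\frac d{dt}\mathbb EX^2\ge(K^2-8\sqrt n)\,\mathbb EY^2\ge\frac{K^2-8\sqrt n}{4h^2}\,\mathbb EX^2.$$
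Let $y_0=\operatorname{sign}(x_1-x_1^*)$ on the block and $y_0=0$ elsewhere. Then $X(t)$ is a fixed multiple of $\langle y(t),y_0\rangle$, and the Cauchy–Schwarz inequality gives (ii). ∎

### 4.2. Rescaling

We turn to (i). In the rest of this section, constants depend only on $n$ and $K$. We work on $\mathbb Z^n$, with the unnormalized inner product and the notation
$$\partial_iz(j)=z(j+e_i)-z(j),\qquad\Delta=-\sum_i\partial_i^*\partial_i,\qquad Q_r=\{j:|j|_\infty\le r\}.$$

Let $m\ge0$ be the largest integer such that $H$ contains a cubic block of $(2m+2)^n$ nodes, and let $x^*$ be the centre of such a block. Then $m+1$ is comparable to $\ell/h$. For $0\le t\le T'=T/h^2$, put
$$z(t,j)=\mathbf Ay(h^2t,x^*+hj),\qquad\Gamma(t,j)=hK\,\mathbf A|\nabla_hy|(h^2t,x^*+hj).$$
Let $B'(t)=B(h^2t)/h$. By (1.1) and (4.1), for $j\in Q_m$ and every neighbour $j'$ of $j$,
$$dz(j)=\Delta z(j)\,dt+\Gamma(j)\,dB',\qquad|z(j')-z(j)|\le\frac2K\,\Gamma(j),\qquad z(0,j)=1.\tag{4.2}$$
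Set $\Theta^2=\mathbb E\big(\sum_{Q_m}|z(T')|\big)^2$, with $\Theta\ge0$. We have
$$\Theta^2\le C(m+1)^nh^{-n}\,\mathbb E\|y(T)\|^2,\qquad\|y_0\|^2\le C(m+1)^nh^n.$$
It therefore suffices to prove
$$(m+1)^{2n}\le Ce^{CT'/(m+1)^2}\,\Theta^2.\tag{4.3}$$

Fix $t_0\in[0,T']$. No constant below depends on $t_0$. Write
$$[X]^2=\mathbb E\int_{t_0}^{T'}X^2dt,\qquad\Gamma_S=\sum_{j\in S}\Gamma(j),\qquad\Phi(r)=[\Gamma_{Q_r}]+\Theta.$$
For a fixed function $\zeta$ supported in $Q_m$, Itô's formula gives
$$\mathbb E\langle z(t_0),\zeta\rangle^2+[\langle\Gamma,\zeta\rangle]^2\le\|\zeta\|_\infty^2\Theta^2+2[\langle z,\zeta\rangle]\,[\langle\Delta z,\zeta\rangle].\tag{4.4}$$
When $\zeta$ is a cut-off function, the last factor involves $\Gamma$ near the edge of its support, where the left-hand side gives little information. We close the estimate with a doubling inequality for $\Phi$.

### 4.3. A doubling inequality for the noise

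**Lemma 4.1.** *There are $C_2\ge1$ and numbers $\varepsilon_R$, tending to $0$ faster than any exponential as $R\to\infty$, such that, for integers $r\ge0$, $\delta\ge1$ and $R\ge7$,*
$$\Phi(r+1)\le C_2\Phi(r)\qquad\text{if }r+n\le m,\tag{4.5}$$
$$\Phi(r+\delta)\le C_2\big(\Phi(r)+\varepsilon_R\Phi(r+R\delta)\big)\qquad\text{if }2\delta\le r\le m-R\delta.\tag{4.6}$$

*Proof of (4.5).* Let $S^+$ be the union of a set $S$ and its neighbours, and suppose that $S^+\subset Q_m$. Take $\zeta=\Delta\mathbf 1_S$. By (4.2),
$$|\langle z,\zeta\rangle|\le C\Gamma_S,\qquad|\langle\Delta z,\zeta\rangle|\le C\Gamma_{S^+}.$$
Since $\zeta\ge1$ on $S^+\setminus S$ and $|\zeta|\le2n$, we also have $\Gamma_{S^+}\le\langle\Gamma,\zeta\rangle+(2n+1)\Gamma_S$. Then (4.4) and Young's inequality give $[\Gamma_{S^+}]\le C([\Gamma_S]+\Theta)$. Applying this $n$ times, starting from $S=Q_r$, proves (4.5).

*Proof of (4.6). Step 1: a test function.* Choose $\chi,\chi_1:\mathbb Z^n\to[0,1]$, with first differences $O(\delta^{-1})$ and second differences $O(\delta^{-2})$, such that

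* $\chi=1$ on $Q_{r-\delta}$ and $\chi=0$ outside $Q_r$;
* $\chi_1=1$ on $Q_{r+(R-2)\delta}$ and $\chi_1=0$ outside $Q_{r+(R-1)\delta}$.

For $0\le s\le\delta^2$, define
$$\Psi_i(s)=\int_0^se^{s'\Delta}\partial_i\chi\,ds',\qquad\zeta(s)=-\sum_i\partial_i^*\big(\chi_1\Psi_i(s)\big).$$
Then $\zeta(0)=0$, $\zeta$ is supported in $Q_{r+R\delta}$, and $\zeta(s)=e^{s\Delta}\chi-\chi$ on $Q_{r+(R-3)\delta}$. Since $(\partial_s-\Delta)\Psi_i=\partial_i\chi$, we have
$$(\partial_s-\Delta)\zeta=-\sum_i\partial_i^*(\partial_i\chi-E_i),\qquad E_i=\Delta(\chi_1\Psi_i)-\chi_1\Delta\Psi_i.\tag{4.7}$$

The operator $\Delta$ generates a random walk $\xi_s$ with independent coordinates. For $a>0$ and $s\le\delta^2$, each coordinate satisfies
$$\mathbb Ee^{a\xi_s^i/\delta}=e^{2s(\cosh(a/\delta)-1)}\le e^{2(\cosh a-1)}.$$
Therefore
$$\varepsilon_R:=\sup_{\delta\ge1,\ s\le\delta^2}\mathbb P\big(|\xi_s|_\infty\ge(R-6)\delta\big)\le C_ae^{-aR}\qquad\text{for every }a>0.$$
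Outside $Q_{r+(R-4)\delta}$ we have $|\Psi_i|\le C\varepsilon_R\delta$ and $|\partial_k\Psi_i|\le C\varepsilon_R$. It follows that $|\zeta|\le C\varepsilon_R$ outside $Q_{r+(R-3)\delta}$, and that $|\zeta|\le C$ everywhere. Moreover $E_i$ is supported in $Q_{r+R\delta}\setminus Q_{r+(R-3)\delta}$, and $|E_i|\le C\varepsilon_R/\delta$.

Put $Y=\Gamma_{Q_r}+\varepsilon_R\Gamma_{Q_{r+R\delta}}$. By (4.2) and (4.7),
$$|\langle z,(\partial_s-\Delta)\zeta\rangle|\le CY/\delta.\tag{4.8}$$

Now let $\delta^2/2\le s\le\delta^2$. Each coordinate of $\xi_s$ belongs to any given set of $\delta+1$ consecutive integers in $[-3\delta,3\delta]$ with probability at least $c>0$. For large $\delta$ this follows from the central limit theorem, and for bounded $\delta$ from the positivity of the transition probabilities. Since $r\ge2\delta$, we get $e^{s\Delta}\chi\ge c$ on $Q_{r+\delta}$. As $\Gamma\ge0$, this yields
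$$c\,\Gamma_{Q_{r+\delta}}\le\langle\Gamma,\zeta(s)\rangle+CY,\qquad\delta^2/2\le s\le\delta^2.\tag{4.9}$$

*Step 2: Itô's isometry.* For $t_0<t<t_0+(T'-t_0)+\delta^2$, let $[t_-,t_+]=[t-\delta^2,t]\cap[t_0,T']$. By (4.2),
$$\begin{aligned}&\langle z(t_-),\zeta(t-t_-)\rangle+\int_{t_-}^{t_+}\langle\Gamma(t'),\zeta(t-t')\rangle\,dB'(t')\\&\qquad=\langle z(t_+),\zeta(t-t_+)\rangle+\int_{t_-}^{t_+}\langle z(t'),((\partial_s-\Delta)\zeta)(t-t')\rangle\,dt'.\end{aligned}$$
The two terms on the left are orthogonal in $L^2(\Omega)$. The first term on the right vanishes if $t\le T'$, and has $L^2(\Omega)$ norm at most $C\Theta$ otherwise. With (4.8), we obtain
$$\mathbb E\int_{t_-}^{t_+}\langle\Gamma(t'),\zeta(t-t')\rangle^2dt'\le C\Theta^2\mathbf 1_{t>T'}+C\,\mathbb E\int_{t_-}^{t_+}Y^2dt'.$$
Integration in $t$ gives
$$\int_0^{\delta^2}[\langle\Gamma,\zeta(s)\rangle]^2ds\le C\delta^2\big(\Theta^2+[Y]^2\big).$$
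Together with (4.9), this proves (4.6), with a constant independent of $R$, $r$ and $\delta$. ∎

Fix $R\ge n+7$ such that $\varepsilon_R(2C_2)^{2R}\le1$. We claim that, for $\delta=1,2,4,\dots$,
$$\Phi(r+\delta)\le2C_2\Phi(r)\qquad\text{whenever }2\delta\le r\le m-2R\delta.\tag{4.10}$$
For $\delta=1$ this follows from (4.5). Assume it for $\delta$, and let $4\delta\le r\le m-4R\delta$. Applying it $2R$ times gives $\Phi(r+2R\delta)\le(2C_2)^{2R}\Phi(r)$. Inserting this into (4.6) with step $2\delta$ gives (4.10) for $2\delta$.

### 4.4. Proof of (i)

Suppose first that $m\ge2R+2$. Let $\delta$ be the largest power of $2$ with $(2R+2)\delta\le m$, so that $\delta$ is comparable to $m$. Choose $0\le\chi\le1$ equal to $1$ on $Q_{2\delta}$, vanishing outside $Q_{3\delta}$, and with $|\partial_i\chi|\le C/\delta$. Put $X=\langle z,\chi\rangle$. By (4.2), and by (4.10) with $r=2\delta$,
$$[\langle\Delta z,\chi\rangle]\le C\delta^{-1}\Phi(3\delta)\le C\delta^{-1}\big([\langle\Gamma,\chi\rangle]+\Theta\big).$$
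If $m<2R+2$, take instead $\delta=1$ and $\chi=\mathbf 1_{\{0\}}$. The resulting bound on $[\langle\Delta z,\chi\rangle]$ is then immediate from (4.2).

In both cases, (4.4) and Young's inequality give
$$\mathbb EX(t_0)^2\le C\Theta^2+C\delta^{-2}\int_{t_0}^{T'}\mathbb EX^2\,dt\qquad\text{for all }t_0\in[0,T'].$$
Since $X(0)\ge\delta^n$, the backward Gronwall inequality yields (4.3). ∎

## 5. Comments and concluding remarks

Under condition (1.2), a diffusion control with holes of size $\ell$ gives the terminal error $e^{-\kappa/\ell^2}$, and gradient-dependent noise prevents any better order. Three questions are left open.

The first concerns the critical value of $K$. For $\gamma_i\equiv1$, a single small hole is compatible with $\phi$-null controllability for every nonlinearity with $K^2<2$, which is the usual stochastic parabolicity condition. It can be incompatible when $K^2>8\sqrt n$, for a nonlinearity adapted to the position of the hole. We do not know the exact threshold, nor whether the dependence on $\theta$ in (1.2) is optimal.

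The second concerns the case $K=0$. The proof of Theorem 1.3(i) uses that the noise dominates the gradient. For noise depending only on the state, an error smaller than $e^{-\kappa/\ell^2}$ may be attainable.

The third is whether Theorem 1.2 holds for small $K>0$. The densities used in its proof tend to zero with the scale, so (1.2) fails there as soon as $K>0$.

## Appendix A. Proof of Theorem 1.7

Assume $\tau\ge1$ and $\tau h\le1$, and put $\epsilon=\tau h+\tau^{-1}$. Until $\lambda$ is fixed, $C$ and $O(\cdot)$ are independent of $\lambda$, while $C_\lambda$ and $O_\lambda(\cdot)$ may depend on it. On the torus, $A_i^*=A_i$ and $D_i^*=-D_i$. We also use the product rule $D_i(vw)=D_iv\,A_iw+A_iv\,D_iw$.

### A.1. The conjugated operator

With $a_i=\tau hD_i\varphi$, define on $\mathbb T$
$$c_i=\gamma_i\cosh a_i,\qquad b_i=\frac{\gamma_i\sinh a_i}{\tau h},\qquad p=\frac2{(\tau h)^2}\sum_iA_i\big(\gamma_i(\cosh a_i-1)\big).$$
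Writing $e^{\pm a_i}=\cosh a_i\pm\sinh a_i$ on each edge, we find $P=P_s+P_a$, where
$$P_sv=-\sum_iD_i(c_iD_iv)-\tau^2pv,\qquad P_av=\tau\sum_i\big(A_i(b_iD_iv)+D_i(b_iA_iv)\big).\tag{A.1}$$
The operator $P_s$ is symmetric and $P_a$ is antisymmetric. In $W^{1,\infty}(\mathbb T)$,
$$c_i=\gamma_i+O_\lambda(\epsilon),\qquad b_i=\gamma_i\partial_{x_i}\varphi+O_\lambda(\epsilon),\qquad p=\sum_i(A_i\gamma_i)(\partial_{x_i}\varphi)^2+O_\lambda(\epsilon).\tag{A.2}$$
Setting $Xv=\sum_ib_i\nabla_iv$, we deduce
$$\|P_av-2\tau Xv\|\le C_\lambda\tau\|v\|.\tag{A.3}$$
Let $\mu_1=1+\sup p$, the supremum being taken over $x$, $\tau\ge1$ and $\tau h\le1$. For $\mu\in[-1,\mu_1]$, put $S_\mu=P_s+\tau^2\mu$.

### A.2. Estimate of the cross product

Set
$$m_i=\lambda^2\varphi\gamma_i(\partial_{x_i}\psi)^2,\qquad m=\sum_im_i,\qquad p_0=\sum_i\gamma_i(\partial_{x_i}\varphi)^2,\qquad\alpha_i=\lambda\varphi^{1/2}\gamma_i\partial_{x_i}\psi,$$
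and $\mathcal H(v)=\|Dv\|^2+\tau^2\|v\|^2$. By (A.2), up to errors $O_\lambda(\epsilon)$,
$$c_jD_jb_i=\alpha_i\alpha_j+O(\lambda\varphi),\qquad D_i(c_jA_jb_i)=\gamma_jm_i+O(\lambda\varphi),$$
$$D_i\big((p-\mu)b_i\big)=(3p_0-\mu)m_i+O\big(\lambda\varphi(\lambda^2\varphi^2+|\mu|)\big).$$
We shall also use the identities
$$2\langle\varrho w,\nabla_iw\rangle=-\langle D_i\varrho,w_+w_-\rangle,\qquad w_+w_-=A_i(w^2)-\tfrac{h^2}2|D_iw|^2,\tag{A.4}$$
where $w_\pm=w(\cdot\pm\frac h2e_i)$.

Summation by parts gives $2\langle S_\mu v,Xv\rangle=I_1+I_2+I_3$, with
$$I_1=2\sum_{i,j}\langle c_j(D_jb_i)D_jv,A_j\nabla_iv\rangle,\qquad I_2=2\sum_{i,j}\langle c_j(A_jb_i)D_jv,\nabla_iD_jv\rangle,$$
$$I_3=2\tau^2\sum_i\langle(\mu-p)b_iv,\nabla_iv\rangle.$$

In $I_1$ we move $A_j$ to the first factor. Shifting a Lipschitz coefficient by half a mesh step costs $O_\lambda(h)$, so
$$I_1\ge2\Big\|\sum_i\alpha_i\nabla_iv\Big\|^2-C\sum_j\langle\lambda\varphi,|D_jv|^2\rangle-C_\lambda\epsilon\,\mathcal H(v).$$
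For $I_2$ we apply (A.4) with $w=D_jv$, and use $|w_+w_-|\le A_i(w^2)$:
$$I_2\ge-\sum_j\langle\gamma_jm+C\lambda\varphi,|D_jv|^2\rangle-C_\lambda\epsilon\,\mathcal H(v).$$
For $I_3$ we apply both identities in (A.4) with $w=v$:
$$I_3\ge\tau^2\big\langle(3p_0-\mu)m-C\lambda\varphi(\lambda^2\varphi^2+|\mu|),\,v^2\big\rangle-C_\lambda\epsilon\,\mathcal H(v).$$

Choose $\chi\in C_c^\infty(G_0;[0,1])$ equal to $1$ on $G_0'$, and let $\varrho=m+\Lambda\chi$ with $\Lambda>0$. The product rule gives
$$\langle S_\mu v,\varrho v\rangle\ge\sum_j\langle\gamma_j\varrho,|D_jv|^2\rangle+\tau^2\langle(\mu-p_0)\varrho,v^2\rangle-C_{\lambda,\Lambda}\,\epsilon\,\mathcal H(v).$$
Adding twice this inequality to the three previous ones, we obtain
$$2\langle S_\mu v,Xv+\varrho v\rangle\ge\sum_j\langle d_j,|D_jv|^2\rangle+\tau^2\langle d_0,v^2\rangle-C_{\lambda,\Lambda}\,\epsilon\,\mathcal H(v),$$
where
$$d_j=\gamma_j(m+2\Lambda\chi)-C\lambda\varphi,\qquad d_0=(p_0+\mu)m-C\lambda\varphi(\lambda^2\varphi^2+|\mu|)+2\Lambda\chi(\mu-p_0).$$

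Outside $G_0'$ we have $m\ge c\lambda^2\varphi$ and $p_0\ge c\lambda^2\varphi^2$. Since $\mu\ge-1$ and $\varphi\ge1$, for large $\lambda$ we also have $p_0+\mu\ge c(\lambda^2\varphi^2+|\mu|)$ there. Fix $\lambda$ so large that $d_1,\dots,d_n\ge1$ outside $G_0'$ and $d_0\ge1$ outside $G_0$. Then fix $\Lambda$ so that $d_1,\dots,d_n\ge1$ everywhere. It follows that
$$2\langle S_\mu v,Xv+\varrho v\rangle\ge(1-C\epsilon)\mathcal H(v)-C\tau^2\|\mathbf 1_{\mathcal M_0}v\|^2.$$

Multiply this by $2\tau$. By (A.3), replacing $2\tau(Xv+\varrho v)$ with $P_av$ produces an error of at most $\|S_\mu v\|^2+C\tau^2\|v\|^2$. Hence, for $\tau\ge\tau_0$ large and $\tau h\le\varepsilon_0$ small,
$$\|S_\mu v\|^2+2\langle S_\mu v,P_av\rangle\ge\tau^3\|v\|^2-C\tau^3\|\mathbf 1_{\mathcal M_0}v\|^2,\qquad-1\le\mu\le\mu_1.\tag{A.5}$$

### A.3. End of the proof

Let $S(t)=P_s+g'(t)$. This is $S_\mu$ with $\mu=g'(t)/\tau^2\in[-1,\mu_1]$. Itô's formula for $\langle Sv,v\rangle$, together with $v(t_1)=0$, gives
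$$0=\mathbb E\langle S(t_0)v(t_0),v(t_0)\rangle+\mathbb E\int_{t_0}^{t_1}\Big(2\|Sv\|^2+2\langle Sv,P_av\rangle-2\langle Sv,\rho\rangle+g''\|v\|^2+\langle SZ,Z\rangle\Big)dt.$$
By the choice of $\mu_1$ and $g$,
$$S(t_0)\ge\tau^2,\qquad S(t)\ge-\mu_1\tau^2,\qquad g''\ge-\tau^3/2\ \text{ a.e.}$$
Using $2\langle Sv,\rho\rangle\le\|Sv\|^2+\|\rho\|^2$ and (A.5), we conclude that
$$\tau^2\mathbb E\|v(t_0)\|^2+\tfrac12\tau^3\|v\|_{\mathbb F}^2\le\|\rho\|_{\mathbb F}^2+C\tau^3\|\mathbf 1_{\mathcal M_0}v\|_{\mathbb F}^2+\mu_1\tau^2\|Z\|_{\mathbb F}^2.\qquad∎$$
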